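# Dormouse: The Value and the Price of Feedback in Activity Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A social network that pays for user actions can fix its schedule of incentives in advance, or it can react to what it observes, as the algorithm Cheshire does. What does this feedback buy, and at what risk? In this paper, we answer both questions for multidimensional Hawkes processes with quadratic reward and cost. Feedback at most doubles the reward, and the factor two is sharp. For a large budget $b$, it adds a term of order $b\log b$ to a reward of order $b^2$. However, it makes the outcome very noisy. Under the optimal policy, the squared coefficient of variation of the number of actions is asymptotic to $2/\log b$ on every strongly connected network, whereas a fixed schedule achieves $O(1/b)$. No policy escapes this trade-off. If the variance-to-mean ratio is capped at $D\le b/\log b$, the best possible gain is an explicit constant times $b\log D$, up to $O(b)$. Finally, we design an urn algorithm, Dormouse, that attains this whole frontier without ever observing the users.

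## 1 Introduction

Online platforms often reward a few actions in the hope that they will trigger many more. Farajtabar et al. [7] modeled such campaigns with Hawkes processes and computed deterministic schedules of incentives. Later work added feedback, first in stages [8] and then in continuous time. In particular, Zarezade et al. [17, 18] found the optimal feedback policy for a quadratic reward and cost, and their algorithm Cheshire samples from it. They credit adaptivity for its advantage over fixed schedules, and they report that it reduces the variance of the number of actions. The evidence for both statements comes from simulations. This leaves a natural question open: how much of the reward is due to feedback, and what does feedback do to the predictability of a campaign?

In this paper, we answer this question. We bound the expected quadratic cost by $b^2$, so that a campaign buys on the order of $b$ actions, and we prove three results.

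I. **Feedback is worth a factor of exactly two in the worst case.** For every network, budget and policy, an explicit schedule with the same cost earns at least half of the reward (Theorem 4).

II. **The optimal policy obeys a universal fluctuation law.** The number $X$ of organic actions, or of incentivized actions, satisfies
$$\frac{(\mathbb E X)^2}{\operatorname{Var}X}=\frac12\log\frac{b}{\log b}+O(1).$$
The leading term does not depend on the network, the kernel or the weights. Any fixed fraction of the variance is created in an initial window that contains $O(\log b)$ incentivized actions and, with high probability, no organic action (Theorem 8). In other words, the policy mostly amplifies its own sampling noise.

III. **The gain from feedback is logarithmic in the variance that one tolerates.** Among all policies with $\operatorname{Var}X\le D\,\mathbb EX$, the best reward is
$$\rho b^2+\rho\kappa\, b\log\min\{D,\,b/\log b\}+O(b),$$
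for explicit constants $\rho$ and $\kappa$. A policy that only remembers its own actions attains this value (Theorem 9).

The last two results require a connectivity assumption. None of them requires the exponential kernel of [17].

### 1.1 Further related work

Our work also relates to the control of Hawkes processes, adaptivity gaps, and linear-quadratic control.

Recent work on controlled Hawkes processes develops dynamic programming [3], Markov approximations of general kernels [12] and reinforcement learning [4]. It aims to characterize or compute an optimal policy. We are not aware of earlier results on the large-budget fluctuations of that policy or on its reward–variance frontier.

Adaptivity gaps are a standard measure of the value of feedback [6]. For controlled intensities, the closest results concern dynamic pricing. There, a fixed price loses at most a square-root term against the deterministic relaxation [9], and the best feedback policy loses a logarithmic term [11, 16]. That logarithm arises at the end of the horizon, where feedback corrects fluctuations. Ours arises at the beginning, where feedback amplifies them. The upper bound in Theorem 4 splits a process into a compensator and a martingale, in the spirit of the sharp $L^2$ decoupling inequality of de la Peña et al. [5], whose constant is also two.

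Several of our tools are known. These are the martingale representation of Hawkes processes [2], completion of squares, and the solution of Riccati equations by operator resolvents (see, e.g., [1]). Logarithms of the distance to a critical level also appear in the entropy integral of $H_\infty$ control [15]. Our algorithm is a weighted version of the Pólya process [14].

## 2 Preliminaries

In this section, we first recall the model and then represent its counts by martingales.

### 2.1 Organic and incentivized actions

We consider $n$ users during a window $[0,T]$. The $n$-dimensional counting processes $N$ and $M$ record their organic and incentivized actions. The intensity of $N$ has the Hawkes form [10]
$$\lambda(t)=\mu(t)+\int_{[0,t)}\Phi(t-\tau)\,\big(dN(\tau)+dM(\tau)\big),\tag{1}$$
where $\mu\ge0$ is bounded and $\Phi$ is a Lipschitz matrix function with nonnegative entries. The model of [17] is $\Phi(t)=Ae^{-\omega t}$.

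A *policy* is a predictable intensity $u\ge0$ for $M$ with $\mathbb E\int_0^T|u|^2dt<\infty$. No two actions are simultaneous, and the filtration $(\mathcal F_t)$ may contain extra randomness. A *schedule* is a deterministic policy.

We write $x=(t_x,i_x)$ for a time and a user, and we view $\lambda$ and $u$ as functions of $x$. Integrals in $dx$ run over time and sum over users. Inequalities such as $y<x$ or $y\le t$ compare times. We set
$$\bar u=\mathbb Eu,\qquad \hat u=u-\bar u,\qquad \bar\lambda=\mathbb E\lambda,\qquad \nu=\bar\lambda+\bar u .$$
Finally, $\tilde N$ and $\tilde M$ denote the compensated processes, and $W=\tilde N+\tilde M$.

### 2.2 A martingale representation

Let $\Psi=\sum_{j\ge1}\Phi^{*j}$, which is nonnegative and Lipschitz. Define
$$\lambda^0=\mu+\Psi*\mu,\qquad \psi_x(y)=\Psi_{i_yi_x}(t_y-t_x)\mathbf 1\{y\ge x\},\qquad Lu=\int\psi_x\,u(x)\,dx .$$
Thus $\psi_x$ is the mean intensity of the cascade started by an action at $x$.

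A *count* is a variable $X=\int f\,dN+\int g\,dM$ with bounded deterministic weights $f,g\ge0$. Its *response* is $a(x)=g(x)+\int f(y)\psi_x(y)\,dy$. The following representation is standard (proven in Appendix A).

**Proposition 1.** *Under any policy,*
$$\lambda=\lambda^0+Lu+\int\psi_x\,W(dx),\qquad \bar\lambda=\lambda^0+L\bar u,\tag{2}$$
*and every count satisfies*
$$X=\int f\lambda^0+\int au+X^\circ,\qquad X^\circ=\int(a-g+f)\,d\tilde N+\int a\,d\tilde M.\tag{3}$$
*Moreover, for bounded deterministic $f_1$ and $f_2$,*
$$\mathbb E\Big(\int f_1\,d\tilde N+\int f_2\,d\tilde M\Big)^2=\int f_1^2\,\bar\lambda+\int f_2^2\,\bar u.\tag{4}$$

## 3 Problem Formulation

In this section, we state the budgeted problem and then define the constants that govern it.

### 3.1 Reward and budget

As in the experiments of [17], let $Q$ and $F$ be nonnegative diagonal matrices, and let $S=\operatorname{diag}(s_i)$ with $s_i>0$. Write $s_x=s_{i_x}$. We use the two $L^2$ spaces with norms
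$$\|\lambda\|^2=\int_0^T\lambda^\top Q\lambda\,dt+\lambda(T)^\top F\lambda(T),\qquad \|u\|_S^2=\int s_xu(x)^2dx.$$
The reward and cost of a policy, and the optimal reward at budget $b$, are
$$R(u)=\mathbb E\|\lambda\|^2,\qquad C(u)=\mathbb E\|u\|_S^2,\qquad R^*(b)=\sup\{R(u):C(u)\le b^2\}.$$
With cost matrix $\theta S$, the problem of [17] is to maximize $R-\theta C$. We tune the price $\theta$ to meet the budget.

### 3.2 The leading direction

The adjoint of $L$ between these spaces is $L^*f(x)=\langle\psi_x,f\rangle/s_x$. The operator $K=L^*L$ is compact and positive semidefinite, and its kernel is bounded and nonnegative. Let $\rho$ be its largest eigenvalue. When $\rho>0$, there is an eigenfunction $\varphi\ge0$ with $\|\varphi\|_S=1$. It is Lipschitz in time, because $\varphi=\rho^{-1}L^*(L\varphi)$ and $L\varphi$ is bounded.

**Assumption 2.** *The eigenvalue $\rho$ is positive and simple, and $\varphi(0,i)>0$ for some user $i$.*

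This holds for every strongly connected network in the model of [17], provided $A\ne0$ and $Q+F\neq0$. More generally, call a user $j$ *rewarded* if $Q_{jj}+F_{jj}>0$, and say that $i$ *reaches* $j$ if $(A^k)_{ji}>0$ for some $k\ge1$. Then we have the following criterion (proven in Appendix B).

**Proposition 3.** *Let $\Phi(t)=Ae^{-\omega t}$. Consider the users who reach a rewarded user, and link two of them if they reach a common rewarded user. If this graph is nonempty and connected, then Assumption 2 holds.*

We make Assumption 2 from now on, except in Theorem 4. We define
$$\beta=\sum_i s_i\varphi(0,i)^2,\qquad \kappa=\frac1\beta\sum_i s_i^2\varphi(0,i)^3 .$$
We let $\gamma\in(0,\rho]$ be the gap between $\rho$ and the rest of the spectrum of $K$. A superscript $\perp$ denotes the component orthogonal to $\varphi$.

We also fix a count $X$ with $\alpha:=\int a\varphi>0$. The total number of incentivized actions qualifies. So does the total number of organic actions, since $L\varphi$ is continuous, nonnegative and nonzero. Constants in $O(\cdot)$ may depend on the model and on this count, but not on the budget or the policy.

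## 4 The Value of Feedback

In this section, we compare policies with schedules for an arbitrary network and budget. The right schedule to compare with is the root mean square of the policy (proven in Appendix C).

**Theorem 4.** *For any policy $u$, the schedule $w(x)=\sqrt{\mathbb E\,u(x)^2}$ satisfies*
$$C(w)=C(u),\qquad R(w)\ge\tfrac12R(u),$$
*and it gives every count at least the same mean. The ratio of $R^*(b)$ to the reward of the best schedule with budget $b$ can be arbitrarily close to $2$, even with three users and an exponential kernel.*

## 5 Fluctuations of the Optimal Policy

In this section, we first write the optimal policy in a form that exposes its noise. We then let the budget grow.

For $\theta>\rho$, define
$$\Gamma_t=\int_{x\ge t}\frac{\psi_x\otimes\psi_x}{s_x}\,dx,\qquad P_t=\theta(\theta-\Gamma_t)^{-1}.$$
The inverse exists because $0\preceq\Gamma_t\preceq\Gamma_0=LL^*$. By its Neumann series, $P_t$ preserves nonnegative functions. Hence the following continuous functions are nonnegative:
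$$p(x)=\langle\psi_x,P_{t_x}\psi_x\rangle,\qquad \Pi(x,y)=\frac{\langle\psi_x,P_{t_y}\psi_y\rangle}{\theta s_x},$$
$$q(x)=L^*\lambda^0(x)+\frac1{2s_x}\Big(p(x)+\int p(y)\psi_x(y)\,dy\Big).$$
Given a policy, we also set
$$Y_t=\int_{x\le t}\psi_x\big(\hat u(x)\,dx+W(dx)\big),\qquad k(x)=\frac{\langle\psi_x,P_{t_x}Y_{t_x-}\rangle}{\theta s_x},\qquad \eta=\hat u-k.$$
The objective then separates into a mean part and a fluctuating part (proven in Appendix D).

**Lemma 5.** *For every policy and every $\theta>\rho$,*
$$R(u)-\theta C(u)=\|\lambda^0\|^2+\int p\lambda^0+2\langle q,\bar u\rangle_S-\langle\bar u,(\theta-K)\bar u\rangle_S-\theta\,\mathbb E\|\eta\|_S^2,\tag{5}$$
$$\hat u(x)=\eta(x)+\int_{y<x}\Pi(x,y)\big(\eta(y)\,dy+W(dy)\big).\tag{6}$$

Both parts can be optimized at once by a nonnegative intensity (proven in Appendix E).

**Proposition 6.** *For $\theta>\rho$, the functional $R-\theta C$ has a maximizer, unique in law, given by*
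$$u^\theta(x)=w(x)+\int_{y<x}\Pi(x,y)\,W(dy),\qquad w=(\theta-K)^{-1}q.\tag{7}$$
*For each $b>0$, some $\theta$ gives $C(u^\theta)=b^2$. Any such $\theta$ satisfies $R(u^\theta)=R^*(b)$, and $\theta\to\rho$ as $b\to\infty$. Moreover, every count has the same mean under $u^\theta$ as under the schedule $w$, and*
$$\operatorname{Var}_{u^\theta}X\ \ge\ \operatorname{Var}_wX\ \ge\ \operatorname{Var}_{u=0}X.$$

For the exponential kernel, uniqueness identifies $u^\theta$ with the optimal policy of [17], so we call it Cheshire for every kernel. The last part of the proposition clarifies the simulations in [17]. The expected counts of Cheshire can be reproduced exactly without feedback, and Cheshire can reduce the spread of a count only relative to its mean.

Large budgets correspond to prices near $\rho$. We therefore write
$$\theta=\rho(1+\beta\epsilon),\qquad \ell=\log(1/\epsilon),\qquad v=\frac{L\varphi}{\sqrt\rho},\qquad \chi(y)=\frac{s_y\varphi(y)}{\beta(t_y+\epsilon)}.$$
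The feedback then has a rank-one singularity at time zero (proven in Appendix F).

**Lemma 7.** *Uniformly in $\epsilon\in(0,1/3]$ and in $t$, $x$ and $y$,*
$$P_t=\frac{v\otimes v}{\beta(t+\epsilon)}+O(1),\qquad \Pi(x,y)=\varphi(x)\chi(y)+O(1),$$
$$p(x)+q(x)=O\Big(\frac1{t_x+\epsilon}\Big),\qquad 2\langle q,\varphi\rangle_S=\rho\kappa\ell+O(1).$$

This singularity determines both the mean and the variance of a count. The constants of the network cancel in their ratio (proven in Appendix G).

**Theorem 8.** *Run Cheshire with budget $b$, and let $b\to\infty$.*

*(i) We have $\mathbb EX\sim\alpha b$ and*
$$\frac{(\mathbb EX)^2}{\operatorname{Var}X}=\frac12\log\frac b{\log b}+O(1).$$

*(ii) The variable $(X-\mathbb EX)/\sqrt{\operatorname{Var}X}$ converges in law to a standard normal.*

*(iii) Fix $\tau>0$ and let $t_b=\tau\kappa\log b/(2\beta b)$. Then*
$$\frac{\operatorname{Var}\mathbb E[X\mid\mathcal F_{t_b}]}{\operatorname{Var}X}\to\frac\tau{1+\tau}.$$
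*By time $t_b$, the expected number of incentivized actions is $O_\tau(\log b)$ and the expected number of organic actions is $o(1)$.*

*(iv) Any other policies with $C\le b^2$ and $R\ge R^*(b)-o(b)$ also satisfy $\operatorname{Var}X/(\mathbb EX)^2\sim2/\log b$.*

By (i), the fluctuation law is unchanged if $b$ denotes the expected number of incentivized actions, which is the budget used in the experiments of [17]. For comparison, the schedule $w$ has the same mean and, by Eqs. 3 and 4, satisfies $\operatorname{Var}X/(\mathbb EX)^2=O(1/b)$.

## 6 The Reward–Variance Frontier

In this section, we determine how much reward remains available when the variance is capped. Let
$$R^*(b,D)=\sup\{R(u):\ C(u)\le b^2,\ \operatorname{Var}X\le D\,\mathbb EX\},\qquad R^*(b,\infty)=R^*(b).$$

We first describe a policy that attains this value. For $m>0$ and $\delta\in(0,1]$, set
$$U_t=m\delta+\int_{y\le t}s_y\varphi(y)\,M(dy),\qquad B_t=\delta+\int_{y\le t}s_y\varphi(y)^2dy,\qquad u(x)=\varphi(x)\frac{U_{t_x-}}{B_{t_x}}.\tag{8}$$
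This policy sleeps through everything the users do, so we name it Dormouse. It needs one eigenfunction and one scalar of memory, and it solves no Riccati equation.

> **Algorithm 1: Dormouse$(m,\delta)$**
> 1. Compute $\varphi$ and $B$. Set $U\leftarrow m\delta$ and $t\leftarrow0$.
> 2. Draw the first point $x$ after time $t$ of a Poisson process with intensity $U\varphi(x)/B_{t_x}$. Stop if there is none before $T$.
> 3. Incentivize user $i_x$ at time $t_x$.
> 4. Set $U\leftarrow U+s_x\varphi(x)$ and $t\leftarrow t_x$, and return to line 2.

The next theorem gives the frontier over all policies (proven in Appendix H).

**Theorem 9.** *There is a constant $D_0\ge1$ such that, for all large $b$ and uniformly in $D\in[D_0,\infty]$,*
$$R^*(b,D)=\rho b^2+\rho\kappa\,b\log\min\Big\{D,\frac b{\log b}\Big\}+O(b).$$
*Dormouse attains this value up to $O(b)$, with $\delta=D_0/\min\{D,b/\log b\}$ and $m$ chosen so that its cost is $b^2$.*

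*In contrast, the best schedule earns $\rho b^2+O(b)$. So does the best policy that satisfies $\|u\|_S\le b$ almost surely.*

Thus feedback is worth $(\rho\kappa+o(1))\,b\log b$, while observing the users is worth only $O(b)$. To keep a fraction $c\in(0,1)$ of the gain, a policy needs a variance of at least $b^{1+c+o(1)}$, and this suffices. The $b\log b$ term disappears if the budget must hold in every run.

**Example.** Take one user with $T=A=\omega=F=S=1$ and $Q=0$. Then $\varphi\equiv1$ and $\rho=\beta=\kappa=1$. Dormouse is the Pólya process, with intensity $(m\delta+M(t-))/(\delta+t)$. The count $M(1)$ has mean $m$ and variance $mD$, where $D=1+1/\delta$. The cost is $m^2+m(D-1-\log D)$. Therefore
$$\mathbb E\,M(1)^2-C(u)=m(1+\log D),$$
which exhibits the logarithm of Theorem 9 exactly.

## 7 Conclusions

In this paper, we measured what feedback contributes to activity maximization with a quadratic objective. It at most doubles the reward. At large budgets, it gains a term of order $b\log b$ by amplifying its own early noise, and it leaves a squared coefficient of variation asymptotic to $2/\log b$. We also found the frontier between this gain and the variance, together with a simple algorithm that attains it.

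Several questions remain. Our asymptotic results fix the network, and their error terms can be large when the spectral gap is small or the baseline activity is high. It would be useful to let the network grow with the budget, and to measure these terms on networks fitted to data. It would also be interesting to find what replaces the constant $2$ for other rewards and costs.

## A Proof of Proposition 1

The expected number of incentivized actions is $\int\bar u<\infty$. Stop at the $j$-th organic action, take expectations in Eq. 1, apply Gronwall's inequality and let $j\to\infty$. This shows that $\bar\lambda$ is bounded. Hence the components of $\tilde N$ and $\tilde M$ are square-integrable martingales. They are orthogonal because they have no common jumps, and Eq. 4 follows.

Next, Eq. 1 reads $\lambda=\mu+\Phi*\lambda+\Phi*(u\,dt+dW)$. Solving this Volterra equation pathwise gives Eq. 2 at every time at which no action occurs. Substituting into $X=\int f\lambda+\int gu+\int f\,d\tilde N+\int g\,d\tilde M$ gives Eq. 3. ∎

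We will often use the following consequence: if $C(u)\le b^2$ and $b\ge1$, then $\int\nu$, $\mathbb EX$ and $\mathbb E(X^\circ)^2$ are all $O(b)$.

## B Proof of Proposition 3

Here $\Psi(t)=e^{-\omega t}Ae^{At}$. So $\Psi_{ji}(t)>0$ for all $t>0$ if $i$ reaches $j$, and $\Psi_{ji}\equiv0$ otherwise. Let $I$ be the vertex set of the graph. Then $\|\psi_x\|=0$ for $i_x\notin I$. Also, $\langle\psi_x,\psi_y\rangle>0$ whenever $t_x,t_y<T$ and $i_x,i_y\in I$ are equal or linked. In particular, $\rho>0$.

Suppose $K\phi=\rho\phi$ with $\phi\ne0$. Since the kernel is nonnegative, $|\phi|$ also maximizes the Rayleigh quotient. So the positive and negative parts of $\phi$ solve the same equation. By connectivity, a nonzero nonnegative solution is strictly positive on $[0,T)\times I$. Thus $\phi$ has one strict sign there, and it vanishes for users outside $I$. Two such functions cannot be orthogonal, so $\rho$ is simple, and $\varphi(0,i)>0$ for $i\in I$. ∎

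## C Proof of Theorem 4

**Upper bound.** Clearly $C(w)=C(u)$ and $w\ge\bar u$. The claim on means follows from Eq. 3, and Eq. 2 gives $\nu_w\ge\nu_u$. By Cauchy–Schwarz, $\mathbb E[u(x)u(y)]\le w(x)w(y)$. Since $\langle\psi_x,\psi_y\rangle\ge0$ and $\langle\psi_x,\lambda^0\rangle\ge0$, it follows that $\mathbb E\|\lambda^0+Lu\|^2\le\|\lambda^0+Lw\|^2$. By Eqs. 2 and 4,
$$R(u)\le2\,\mathbb E\|\lambda^0+Lu\|^2+2\int\|\psi_x\|^2\nu_u\,dx\le2\Big(\|\lambda^0+Lw\|^2+\int\|\psi_x\|^2\nu_w\,dx\Big)=2R(w).\tag{9}$$

**Sharpness.** The idea is to wait for a rare organic cascade and then double its effect. Take $T=\omega=1$, $Q=0$, $F=\operatorname{diag}(0,0,1)$, $\mu\equiv(\mu_1,0,0)$ and $S=\operatorname{diag}(\delta^{-2},\delta^2,1)$. For $\Lambda\ge1$, let the only nonzero entries of $A$ be
$$A_{11}=1+\Lambda,\qquad A_{31}=e^{-\Lambda},\qquad A_{32}=\delta.$$
The reward is $\mathbb E\lambda_3(1)^2$, so the reward space is one-dimensional. In it,
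$$\psi_{(t,1)}=e^{-\Lambda t},\qquad\psi_{(t,2)}=\delta e^{t-1},\qquad\psi_{(t,3)}=0.$$
Moreover, $\lambda_2\equiv0$, $\lambda^0_3(1)\le\mu_1$, and
$$\lambda_1^0(t)/\mu_1=1+(1+1/\Lambda)(e^{\Lambda t}-1)\in[e^{\Lambda t},2e^{\Lambda t}].$$
Put $I(\tau)=\mu_1^{-1}\int_0^\tau e^{-2\Lambda t}\lambda^0_1(t)\,dt$ and $H(\tau)=\int_\tau^1e^{2(t-1)}dt$.

Fix $\tau\in(0,1)$, and use no incentives before $\tau$. Let
$$J=\lambda_3^0(1)+\int_0^\tau e^{-\Lambda t}\,d\tilde N_1(t).$$
This equals $\mathbb E[\lambda_3(1)\mid\mathcal F_\tau]$ in the uncontrolled network, so $J\ge0$. Also, $\mathbb EJ^2=\mu_1I(\tau)+\lambda_3^0(1)^2$, which does not depend on $\delta$. After $\tau$, incentivize only user 2, with $u_2(t)=Je^{t-1}/(\delta H(\tau))$. The cost is $b^2:=\mathbb EJ^2/H(\tau)$. Under this policy $\mathbb E[\lambda_3(1)\mid\mathcal F_\tau]=2J$, so $R^*(b)\ge4\,\mathbb EJ^2$.

A schedule $w$ with cost at most $b^2$ has $\|w_1\|_{L^2}\le\delta b$ and $\|w_2\|_{L^2}\le b/\delta$. By the expression for $R(w)$ in Eq. 9, uniformly over these schedules,
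$$R(w)\le\big(\mu_1+b\sqrt{H(0)}\big)^2+\mu_1I(1)+o(1)\qquad(\delta\to0).$$
Let $\delta\to0$ and then $\mu_1\to0$. The limiting ratio of rewards is at least
$$\frac4{H(0)/H(\tau)+I(1)/I(\tau)}.$$
Finally, $I(\tau)\ge(1-e^{-\Lambda\tau})/\Lambda$ and $I(1)-I(\tau)\le2e^{-\Lambda\tau}/\Lambda$. Letting $\Lambda\to\infty$ and then $\tau\to0$ gives $2$. ∎

## D Proof of Lemma 5

The map $x\mapsto\psi_x$ is continuous in the reward norm. So $P_t$ is continuously differentiable, $P_T$ is the identity, and
$$\dot P_t=-\frac1\theta\sum_i\frac{P_t\psi_{(t,i)}\otimes P_t\psi_{(t,i)}}{s_i}.$$
The process $Y$ has finite variation, and it jumps by $\psi_x$ when an action occurs at $x$. Since $\dot P_tY_{t-}=-\sum_iP_t\psi_{(t,i)}k(t,i)$, the product rule gives
$$P_tY_t=\int_{y\le t}P_{t_y}\psi_y\big(\eta(y)\,dy+W(dy)\big).$$
Pairing with $\psi_x/(\theta s_x)$ proves Eq. 6.

The product rule for $\langle Y_t,P_tY_t\rangle$ gives
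$$\|Y_T\|^2=\theta\int s\,(2k\hat u-k^2)\,dx+2\theta\int sk\,dW+\int p\,(dN+dM).$$
By Doob's inequality, $\sup_t\|Y_t\|$ is square integrable. The square root of the quadratic variation of $\int sk\,dW$ is at most a constant times $\sup_t\|Y_t\|$ times the square root of the number of actions. It is therefore integrable, and this term has mean zero by the Burkholder–Davis–Gundy inequality. Since $2k\hat u-k^2=\hat u^2-\eta^2$,
$$\mathbb E\|Y_T\|^2=\theta\,\mathbb E\|\hat u\|_S^2-\theta\,\mathbb E\|\eta\|_S^2+\int p\,(\lambda^0+L\bar u+\bar u).$$
Eq. 5 now follows from $R(u)=\|\lambda^0+L\bar u\|^2+\mathbb E\|Y_T\|^2$ and $C(u)=\|\bar u\|_S^2+\mathbb E\|\hat u\|_S^2$. ∎

## E Proof of Proposition 6

The right side of Eq. 5 is largest exactly when $\bar u=w$ and $\eta=0$. We show that a policy with these properties exists.

**The feedback rule.** Define the forecast
$$\lambda^{[t]}=\lambda^0+\int_{y<t}\psi_y\,\big(M(dy)+\tilde N(dy)\big).$$
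It agrees with $\lambda$ almost everywhere before $t$. For $t'>t$, it solves
$$\lambda^{[t]}(t')=\mu(t')+\int_{[0,t)}\Phi(t'-\tau)(dN+dM)(\tau)+\int_t^{t'}\Phi(t'-\tau)\lambda^{[t]}(\tau)\,d\tau.$$
Hence $\lambda^{[t]}\ge0$. With $t=t_x$, consider the rule
$$u(x)=w(x)+\frac1{\theta s_x}\Big\langle\psi_x,P_t\big(\lambda^{[t]}-\lambda^0-L(\mathbf 1_{<t}w)\big)\Big\rangle.\tag{10}$$

**The rule is nonnegative.** Let $L_t=L\mathbf 1_{\ge t}$ and $K_t=L_t^*L_t$. Then $\Gamma_t=L_tL_t^*$, so $L_t^*P_t=\theta(\theta-K_t)^{-1}L_t^*$. Restricting $(\theta-K)w=q$ to $[t,T]$ gives
$$(\theta-K_t)\mathbf 1_{\ge t}w=\mathbf 1_{\ge t}q+L_t^*L(\mathbf 1_{<t}w).$$
So, for $t<T$, the right side of Eq. 10 is the value at $x$ of
$$(\theta-K_t)^{-1}\big(L_t^*\lambda^{[t]}+\mathbf 1_{\ge t}(q-L^*\lambda^0)\big).$$
This function is continuous on $[t,T]$. It is nonnegative by the Neumann series, because $q\ge L^*\lambda^0$.

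**The rule is optimal.** Eqs. 1 and 10 define nonnegative predictable functions of the past actions. They are bounded by a constant times one plus the number of those actions. The corresponding point process therefore exists, is unique in law, and has finite moments, by comparison with a linear birth process.

Taking expectations in Eq. 10 shows that $\bar u-w$ solves a homogeneous Volterra equation with a bounded kernel. So $\bar u=w$, and Eq. 10 then says that $\eta=0$. Conversely, $\bar u=w$ and $\eta=0$ imply Eq. 10, which gives uniqueness. Eq. 7 follows from Eq. 6.

**Budgets.** By Eqs. 4 and 7,
$$C(u^\theta)=\|w\|_S^2+\iint_{y<x}s_x\Pi(x,y)^2\nu(y)\,dy\,dx.$$
This is continuous in $\theta$ and tends to $0$ as $\theta\to\infty$. It tends to infinity as $\theta\downarrow\rho$, because $\|w\|_S\ge\langle q,\varphi\rangle_S/(\theta-\rho)$ and $2\langle q,\varphi\rangle_S\ge\int\|\psi_x\|^2\varphi>0$. So every budget is met, and $b\to\infty$ forces $\theta\to\rho$. If $C(u)\le b^2=C(u^\theta)$, optimality gives $R(u)\le R(u^\theta)$.

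**Variances.** Let $h(y)=\int_{x>y}a(x)\Pi(x,y)\,dx\ge0$. By Eqs. 3, 4 and 7,
$$\operatorname{Var}_{u^\theta}X=\int(h+a-g+f)^2(\lambda^0+Lw)+\int(h+a)^2w.$$
The schedule $w$ has the same mean by Eq. 3, and its variance is this expression with $h=0$. Without incentives, we also set $w=0$. Since $a\ge g$, neither step increases the expression. ∎

## F Proof of Lemma 7

The unit vector $v$ satisfies $\Gamma_0v=\rho v$ and $\langle\psi_x,v\rangle=\sqrt\rho\,s_x\varphi(x)$. Write $\theta-\Gamma_t$ in blocks along $v$ and its orthogonal complement. Since $\varphi$ is Lipschitz, the scalar block is
$$\theta-\rho+\rho\int_{x<t}s\varphi^2=\rho\beta(t+\epsilon)+O(t^2).$$
The off-diagonal block $c_t$ has norm at most $\|\Gamma_0-\Gamma_t\|=O(t)$. The remaining block $E_t$ satisfies $E_t\succeq\gamma$.

The Schur complement is thus $d_t=\rho\beta(t+\epsilon)+O(t^2)$, and block inversion gives
$$(\theta-\Gamma_t)^{-1}=d_t^{-1}(v-E_t^{-1}c_t)\otimes(v-E_t^{-1}c_t)+E_t^{-1}.$$
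There is $t_1>0$, independent of $\epsilon$, such that $d_t^{-1}=1/(\rho\beta(t+\epsilon))+O(1)$ for $t\le t_1$. Since $\theta/\rho=1+O(\epsilon)$, the formula for $P_t$ follows for these $t$. For $t>t_1$, we have $0\preceq P_t\preceq P_{t_1}$, so both sides are $O(1)$.

Pairing with $\psi_x$ and $\psi_y$ gives the formula for $\Pi$. It also gives
$$p(x)=\frac{\rho s_x^2\varphi(x)^2}{\beta(t_x+\epsilon)}+O(1),\qquad \int p(y)\psi_x(y)\,dy=O\Big(\log\frac{T+\epsilon}{t_x+\epsilon}\Big).$$
The last logarithm is $O(1/(t_x+\epsilon))$, which proves the bound on $p+q$. It is also at most $\log(T/t_x)$, so its integral is $O(1)$. Finally,
$$\sum_is_i^2\varphi(t,i)^3=\beta\kappa+O(t).\tag{11}$$
Therefore $2\langle q,\varphi\rangle_S=\int p\varphi+O(1)=\rho\kappa\ell+O(1)$. ∎

## G Proof of Theorem 8

By Proposition 6, $\epsilon\to0$ as $b\to\infty$.

**The mean intensity.** Write $w=m\varphi+w^\perp$. By Lemma 7,
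$$m=\frac{\langle q,\varphi\rangle_S}{\rho\beta\epsilon}=\frac\kappa{2\beta\epsilon}\big(\ell+O(1)\big).\tag{12}$$
For the orthogonal part, we use the identity
$$w^\perp=\theta^{-1}q^\perp+\theta^{-2}Kq^\perp+\theta^{-2}K(\theta-K)^{-1}Kq^\perp.$$
Here $q^\perp=O(\ell+1/(t+\epsilon))$ has $L^1$ norm $O(\ell)$. The operator $K$ is bounded from $L^1$ to $L^\infty$, and $(\theta-K)^{-1}$ has norm at most $1/\gamma$ on $\varphi^\perp$. Together with Eq. 2, this gives
$$w^\perp=O\Big(\ell+\frac1{t+\epsilon}\Big),\qquad \bar\lambda=O(mt+\ell),\qquad \nu=m\varphi+O\Big(mt+\ell+\frac1{t+\epsilon}\Big).\tag{13}$$

**The dominant noise.** Let $\Xi_t=\int_{y\le t}\chi\,dW$ and $\sigma^2=\kappa m/(\beta\epsilon)$. By Eq. 12,
$$\sigma^2\asymp\ell/\epsilon^2,\qquad m^2/\sigma^2=\ell/2+O(1).\tag{14}$$
By Eqs. 4, 11 and 13, uniformly in $t\le T$,
$$\mathbb E\,\Xi_t^2=\frac{\kappa m}\beta\int_0^t\frac{dt'}{(t'+\epsilon)^2}+O\Big(m\ell+\frac\ell\epsilon+\frac1{\epsilon^2}\Big)=\sigma^2\Big(\frac t{t+\epsilon}+O(1/\ell)\Big).\tag{15}$$

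We have $\int\nu=O(m)=O(\epsilon\sigma^2)$. So Eq. 7 and Lemma 7 give $\operatorname{Var}u(x)=O(\sigma^2)$, and then Eq. 2 gives $\operatorname{Var}\lambda(x)=O(\sigma^2)$. In particular,
$$b^2=m^2+\|w^\perp\|_S^2+O(\sigma^2)=m^2\big(1+O(1/\ell)\big).$$
Combining this with Eq. 12,
$$m\sim b,\qquad \epsilon\sim\frac{\kappa\log b}{2\beta b},\qquad \ell=\log\frac b{\log b}+O(1).\tag{16}$$

**Part (i).** Eqs. 3 and 13 give $\mathbb EX=\alpha m+O(\ell)$. By Lemma 7, the function $h$ of Appendix E satisfies
$$h(y)=(\alpha+O(t_y))\chi(y)+O(1)=\alpha\chi(y)+O(1).$$
Since $\int a\hat u=\int h\,dW$, Eqs. 3 and 4 give
$$X-\mathbb EX=\alpha\,\Xi_T+X',\qquad \mathbb E(X')^2=O(\epsilon\sigma^2).\tag{17}$$
Hence $\operatorname{Var}X=\alpha^2\sigma^2(1+O(1/\ell))$. The claim follows from Eqs. 14 and 16.

**Part (ii).** We use the following martingale central limit theorem [13, Chapter 5]. Consider square-integrable martingales started at zero, whose jumps are bounded by constants that tend to zero. If their predictable variations at time $T$ tend to one in probability, then their values at $T$ converge in law to a standard normal.

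The jumps of $\Xi$ are $O(1/\epsilon)=O(\sigma/\sqrt\ell)$. Its predictable variation is $\int\chi^2(\lambda+u)$, whose mean is asymptotic to $\sigma^2$. By Minkowski's inequality, its standard deviation is $O(\sigma\int\chi^2)=O(\sigma^2/\sqrt\ell)$. The theorem applies to $\Xi/\sigma$, and Eq. 17 transfers the conclusion to $X$.

**Part (iii).** By Eq. 16, $t_b\sim\tau\epsilon$. Condition Eq. 17 on $\mathcal F_{t_b}$ and use Eq. 15 to obtain the limit. By Eq. 13, $\int_{x\le t_b}w=O_\tau(\ell)$ and $\int_{x\le t_b}\bar\lambda=O_\tau(\epsilon\ell)$.

**Part (iv).** Let $u'$ be such a policy, and let $\Delta=\bar u'-w$. Its value of $R-\theta C$ is within $o(b)$ of the maximum. By Eq. 5,
$$\langle\Delta,(\theta-K)\Delta\rangle_S+\theta\,\mathbb E\|\eta\|_S^2=o(b).$$
Hence $\langle\Delta,\varphi\rangle_S=o(\sqrt{b/\epsilon})=o(m)$ and $\|\Delta^\perp\|_S=o(\sqrt b)$. In particular, $\mathbb EX\sim\alpha m$ under $u'$.

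The function $\nu$ changes by $\Delta+L\Delta$, which equals $\Delta^\perp+o(m)$ uniformly. So $\mathbb E\,\Xi_T^2=\int\chi^2\nu$ changes by $o(\epsilon^{-3/2}\sqrt b)+o(m/\epsilon)=o(\sigma^2)$. By Eq. 6, the decomposition in Eq. 17 holds under $u'$ with the extra term $\int(a+h)\eta$. Its second moment is $O(1/\epsilon)\cdot o(b)=o(\sigma^2)$. Thus $\operatorname{Var}X\sim\alpha^2\sigma^2$, and Eqs. 14 and 16 finish the proof. ∎

## H Proof of Theorem 9

**Dormouse.** Let $Z_t=U_t/B_t$, and abbreviate $B_{t_y}$ by $B$ inside integrals. The compensator of $U$ is $\int Z\,dB$, so
$$Z_t=m+\int_{y\le t}\frac{s\varphi}B\,d\tilde M.$$
All moments are finite, by comparison with a linear birth process. Thus $\bar u=m\varphi$ and
$$\operatorname{Var}Z_t=m\int_{y\le t}\frac{s^2\varphi^3}{B^2}\le m\|s\varphi\|_\infty\int\frac{dB}{B^2}=O(m/\delta).$$
For $m\ge1$, Eqs. 3 and 4 give $\operatorname{Var}X=O(m/\delta)$ and $\mathbb EX\ge\alpha m$. So there is a constant $D_0\ge1$ such that $\operatorname{Var}X\le(D_0/\delta)\,\mathbb EX$.

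Since $B_T=1+\delta$, the cost is
$$C(u)=\int_0^T\mathbb EZ_t^2\,dB_t=m^2+mc_\delta,\qquad c_\delta=\int\frac{s^2\varphi^3(B_T-B)}{B^2}=O(1/\delta).$$

Let $\Sigma=\int s\varphi\,dM=B_TZ_T-m\delta$. By Eq. 2,
$$\langle\lambda,v\rangle=\langle\lambda^0,v\rangle+\sqrt\rho\,\Sigma+\sqrt\rho\int s\varphi\,d\tilde N.$$
The first two terms are nonnegative, and the last one is orthogonal to them. Hence $R(u)\ge\rho\,\mathbb E\Sigma^2$. Moreover,
$$\mathbb E\Sigma^2-C(u)=m\int\frac{s^2\varphi^3(B_T^2-B_T+B)}{B^2}\ge m\int\frac{s^2\varphi^3}B=m\big(\kappa\log(1/\delta)+O(1)\big).$$
For the last step, Eq. 11 gives $\sum_is_i^2\varphi(t,i)^3=\kappa\dot B_t+O(t)$, and $t/B_t=O(1)$ because $\dot B_0=\beta>0$.

Now take $\delta$ as in the theorem, and let $m>0$ solve $m^2+mc_\delta=b^2$. Then $b-c_\delta/2\le m\le b$ and $c_\delta=O(b/\log b)$. For large $b$, we have $\delta\le1$ and $m\ge1$, so the variance constraint holds. Since $c_\delta\log(1/\delta)=O(b)$,
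$$R(u)\ge\rho b^2+\rho\kappa\,b\log(1/\delta)-O(b).$$
This is the claimed lower bound.

**A first upper bound.** Let $u$ be any policy with $C(u)\le b^2$. Set
$$\zeta=\langle u,\varphi\rangle_S\ge0,\qquad m=\mathbb E\zeta,\qquad V=\mathbb E\|\hat u\|_S^2,\qquad G=b^2-\mathbb E\zeta^2.$$
Then $\mathbb E\|u^\perp\|_S^2\le G$ and $V\le\operatorname{Var}\zeta+G$. The spectral gap gives
$$\mathbb E\|Lu\|^2\le\rho\,\mathbb E\zeta^2+(\rho-\gamma)G=\rho b^2-\gamma G.$$
By Eq. 2, $R(u)=\|\lambda^0+L\bar u\|^2+\mathbb E\|L\hat u+\int\psi\,dW\|^2$, and $\mathbb E\|\int\psi\,dW\|^2=O(b)$. Expanding the squares yields
$$R(u)\le\rho b^2-\gamma G+O\big(b+\sqrt{bV}\big).\tag{18}$$

**Almost sure budgets.** If $\|u\|_S\le b$ almost surely, then $0\le\zeta\le b$. So $\operatorname{Var}\zeta\le\mathbb E(b-\zeta)^2\le G$, and $V\le2G$. Eq. 18 then gives $R(u)\le\rho b^2+O(b)$. This case includes all schedules. Conversely, the schedule $b\varphi$ earns at least $\rho b^2$. This proves the last two claims of the theorem.

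**The variance of the count controls $V$.** We return to a general policy. We may assume $R(u)\ge\rho b^2$, since otherwise there is nothing to prove. Then Eq. 18 gives $G=O(b+\sqrt{bV})$. By Eq. 3,
$$\alpha(\zeta-m)=X-\mathbb EX-X^\circ-\int a\,\hat u^\perp,$$
so $\operatorname{Var}\zeta=O(\operatorname{Var}X+b+G)$. Therefore $V=O(\operatorname{Var}X+b+\sqrt{bV})$, which implies $V=O(\operatorname{Var}X+b)$. Under the variance constraint, $\operatorname{Var}X=O(Db)$. Hence
$$z:=V/b=O(D).\tag{19}$$

**The sharp upper bound.** Note that $z\le b$. Apply Lemmas 5 and 7 with $\epsilon=1/(3+z)$, and drop the term in $\eta$:
$$R(u)\le\theta V+\langle\bar u,K\bar u\rangle_S+2\langle q,\bar u\rangle_S+O(\ell).$$
The terms on the right satisfy
$$\theta V+\langle\bar u,K\bar u\rangle_S\le\rho b^2+\rho\beta\epsilon V-\gamma\|\bar u^\perp\|_S^2,$$
$$2\langle q,\bar u\rangle_S\le m\big(\rho\kappa\ell+O(1)\big)+O(\epsilon^{-1/2})\|\bar u^\perp\|_S.$$
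We have $\epsilon V\le b$. The two terms involving $\bar u^\perp$ sum to at most $O(1/\epsilon)=O(b)$. Also, $m\le\sqrt{b^2-V}\le b-z/2$. Consequently,
$$R(u)\le\rho b^2+\rho\kappa\,(b-z/2)\log(3+z)+O(b).\tag{20}$$

By Eq. 19, $(b-z/2)\log(3+z)\le b\log D+O(b)$. It remains to bound the same quantity by $b\log(b/\log b)+O(b)$. Write $z=rb/\log b$. If $r\le1$, this bound is immediate. If $r>1$ and $b$ is large, then $\sqrt b\le3+z\le4z$, and so
$$(b-z/2)\log(3+z)\le b\log\frac b{\log b}+b\big(\log(4r)-r/4\big).$$
The last bracket is bounded above. Substituting both bounds into Eq. 20 completes the proof. ∎
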